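# The Minimal Control-Endogenous Latent State Is Uncomputable When Dynamics May Be Stochastic and Noise May Be Hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

A guard who patrols two rooms sees lights flash wherever she goes. Could the lights be running on their own, regardless of her route? If so, her position is all she needs to represent. AC-State and its successors aim to discover such a *minimal control-endogenous state* under the promise that it evolves deterministically, and Lamb et al. (2022) asked for an extension to stochastic dynamics. We give an obstruction for each of the two definitions in use.

If the exogenous state need not be decodable from the observation, the minimal state is uncomputable, even from the exact transition table of a finite, fully observed MDP. No algorithm can tell whether it has three values or a number of values linear in the size of the MDP. Finite-horizon tests do converge to the minimal state, but the horizon they need has no computable bound.

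If the exogenous state must be decodable, minimality conflicts with ignoring distractors. Adding one fixed, independent four-state distractor can shrink the minimal state from arbitrarily many values to at most 25.

## 1 Introduction

An agent usually affects a small part of what it sees. The Exogenous Block MDP (Ex-BMDP) of Efroni et al. (2022) models this with an endogenous state, driven by actions, and an exogenous state that evolves independently. Lamb et al. (2022) proposed the smallest endogenous state as the target of representation learning. Their algorithm, AC-State, seeks it by predicting actions from pairs of observations up to a fixed horizon apart.

Their analysis assumes deterministic endogenous dynamics, and they leave the stochastic case open. Removing the assumption is attractive, because every finite MDP then has a minimal endogenous state. At worst it is the whole observation.

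How far can guaranteed discovery be extended? We give the learner the exact transition table, so that exploration, sampling and function approximation play no role. We prove three results.

1. **Uncomputability (Theorem 5.1).** Suppose the exogenous state may be partly hidden, as in Levine et al. (2025). For MDPs with O(N) observations, no algorithm distinguishes those with a three-valued endogenous state from those that need more than 2N values. This holds for every fixed N ≥ 2, whether or not the exogenous state space must be finite. In the three-valued case, the endogenous dynamics are deterministic with diameter one and the noise mixes in four steps.

2. **A matching positive result (Theorem 5.2).** In the same model, with countable noise allowed, a sequence of linear programs indexed by a horizon eventually returns a minimal state. No computable function of the MDP bounds the horizon needed.

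3. **Failure of noise invariance (Theorem 5.3).** If the exogenous state must be decodable, as in Lamb et al., an independent distractor can shrink the minimal state by an unbounded factor. A method that ignores such distractors therefore cannot always be minimal.

## 2 Prior Approaches

**Limitations of inverse models:** Lamb et al. use a horizon equal to the endogenous diameter D. Levine et al. (2024) showed that order D² can be necessary and that periodic dynamics can defeat every horizon. Their ACDF objective adds a forward loss and succeeds with horizon 2D² + D. They also note that an Ex-BMDP can have several factorizations. Levine et al. (2025) drop decodability of the noise and learn from a single trajectory with polynomially many samples, given a bound on the mixing time. All of these guarantees assume deterministic endogenous dynamics.

**Limitations of given factorizations:** Dietterich et al. (2018) and Trimponias and Dietterich (2023) search for exogenous coordinates or linear projections of the state, which may influence the endogenous part. They prove that the maximal exogenous part is unique. Their noise is observed, so a candidate can be checked on one-step transitions.

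**Limitations of known undecidability results:** Nonnegativity of rational series and boundedness of matrix products are undecidable (Paz, 1971; Sontag, 1975; Blondel and Tsitsiklis, 2000). One therefore cannot decide whether a signed linear model defines a stochastic process. Our input is already an ordinary finite MDP, so that question does not arise for it. The new step is to make the exogeneity of part of its state depend on arbitrarily long signed matrix products.

**Borrowed ideas:** Asking whether incompatible measurements have a joint distribution is the viewpoint of Bell (1964), Fine (1982) and Leggett and Garg (1985). Our matrices use Conway's (1972) encoding of counter machines and the standard device of accumulating squared errors. The link between polyhedral cones and finite hidden chains is due to Heller (1965). Theorem 5.3 builds on the non-unique factorization of polynomials with nonnegative coefficients (Nakayama and Hashimoto, 1950).

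**Significance of this work:** The earlier horizon lower bounds are quadratic and concern particular objectives. Theorem 5.1 concerns the target itself, so it applies to every algorithm.

## 3 Exogenous Block MDP Setting

**Notation and Assumptions:** An *environment* M = (X, A, P, x₀) is a finite MDP with rational transition probabilities P(x′ | x, a). The state x is observed, and every x is reachable from x₀. An *encoder* is a surjection f : X → S, considered up to relabeling. Vectors are rows, G[i] is row i of a matrix G, and [m] = {1, …, m}.

**Definition 3.1 (Endogenous encoder).** An encoder f is *endogenous* if there are

- a kernel T(s′ | s, a),
- an action-independent Markov chain (e_t) on a countable set, and
- emissions q(· | s, e) supported on f⁻¹(s),

with the following property. For every fixed action sequence, let s₀ = f(x₀), draw s_{t+1} ∼ T(· | s_t, a_t) independently of the chain, and emit x_t ∼ q(· | s_t, e_t). Then (x_t) has the same law as in M.

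Agreement for all action sequences implies agreement under all policies. The noise is *finite* if the chain has finitely many states. It is *decodable* if e_t = f_e(x_t) almost surely for a fixed map f_e.

Let κ(M) be the least |S| over endogenous encoders. Let κ_fin(M) and κ_dec(M) be the minima with finite and with decodable noise. Then κ ≤ κ_fin ≤ κ_dec ≤ |X|.

**Definition 3.2 (H-consistent encoder).** An encoder f is *H-consistent* if both of the following hold.

(i) There is a kernel T with P(f⁻¹(s′) | x, a) = T(s′ | f(x), a) for all x, a, s′.

(ii) There are jointly distributed random maps Φ₁, …, Φ_H : S → X, with f(Φ_t(s)) = s, such that for all actions and all x₁, …, x_H,

$$
\prod_{t<H}P(x_{t+1}\mid x_t,a_t)=\Pr\big[\Phi_t(f(x_t))=x_t\ \ \forall t\in[H]\big]\prod_{t<H}T\big(f(x_{t+1})\mid f(x_t),a_t\big).\tag{1}
$$

Here Φ_t(s) is what the agent would see at time t if it were in state s. The condition says that f behaves exactly as an endogenous encoder for H steps.

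**Justification of Assumptions:** Hidden noise describes a television that keeps playing in a room the agent has left. Decodable noise requires every distractor to be visible at all times. We treat both.

**Goal:** Given the table P, find an endogenous encoder of minimum size.

## 4 Two Rooms and a Logbook

The construction takes an integer N ≥ 2 and rational m × m matrices G_σ, indexed by a finite set Σ of *letters*. Their entries lie in [−1, 1], and ∑_σ G_σ = 0.

**Locations and actions:** There are two rooms, 1 and 2, and a logbook L. Action a ∈ {1, 2, L} moves the agent to location a, except that action L at the logbook leads to room 1. The encoder loc returns the location. Its dynamics are deterministic, with diameter one.

**Observations:** In room j the agent sees one of the following:

- a *blackout* (j, ⊥);
- a *quiet step* (j, σ, τ), with a letter σ and a *tag* τ ∈ [N];
- a *flash* (j, σ, τ, i, b), which also has a coordinate i ∈ [m] and a sign b = ±1.

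At the logbook it sees (L, ⊥) or (L, σ, r) with r ∈ {0, 1, 2}. Informally, r is the room that flashed on the previous step, and 0 means neither. The start is x₀ = (1, ⊥). In total,

$$|X|=2|\Sigma|N(2m+1)+3|\Sigma|+3.$$

**Entering a room:** Put θ(x) = τ/(N+1) if x shows a tag τ, and θ(x) = 1/2 otherwise. Put v(x) = −b G_σ[i] if x is a flash, and v(x) = 0 otherwise.

On moving from x into either room, the agent sees a blackout with probability θ(x). Otherwise it sees a uniform letter, an independent uniform tag and, independently of both,

$$
\text{a quiet step with probability }\frac{m+1}{2m+1},\qquad\text{a flash }(i,b)\text{ with probability }\frac{1+b\,v(x)_i}{2(2m+1)}.\tag{2}
$$

**Reading the logbook:** Suppose the agent arrives from room j.

- After a blackout it sees (L, ⊥).
- After a flash with letter σ it sees (L, σ, j).
- After a quiet step with letter σ it sees (L, σ, 0) with probability 1/(m+1), and (L, σ, 3−j) otherwise.

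Every room observation can follow (1, ⊥), and every logbook entry can follow some observation in room 1. So every observation can occur at time 3.

## 5 Theoretical Analysis

Turing machines below run on the empty input. They accept, reject or run forever.

**Theorem 5.1 (The minimal state is uncomputable).** There are a constant C and an algorithm with the following property. Given a Turing machine and an integer N ≥ 2, the algorithm outputs an environment M as in Section 4, with at most CN observations, such that:

(a) if the machine does not accept, then κ(M) = 3, and loc is endogenous with noise of mixing time at most 4;

(b) if the machine rejects, this noise can be taken finite;

(c) if the machine accepts, then κ(M) ≥ 2N + 1.

No decidable set separates accepting from rejecting machines. So for each fixed N, no algorithm distinguishes κ_fin(M) = 3 from κ(M) ≥ 2N + 1. In particular, with either countable or finite hidden noise, no algorithm always returns an endogenous encoder within a factor o(|X|) of the minimum size. The identity encoder is always within a factor |X|.

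**Theorem 5.2 (A finite horizon suffices, but has no computable bound).** A smallest H-consistent encoder can be computed from M and H. For each M and all sufficiently large H, it is an endogenous encoder of size κ(M).

However, for every computable function B there is an environment M with at most 2C observations in which loc is B(M)-consistent but not endogenous.

The proofs also show that deciding whether κ(M) ≤ 3 is Π⁰₁-complete, that is, exactly as hard as the non-halting problem.

**Theorem 5.3 (A distractor can shrink the minimal state).** There is a four-state Markov chain W with the following property. For every N ≥ 1, some two-action environment M′ with 25N² observations satisfies

$$\kappa_{\rm dec}(M')=25N^2,\qquad \kappa_{\rm dec}(M'\times W)\le 25.$$

Here W runs independently of M′ and is observed alongside it.

Suppose a method returns an endogenous encoder with decodable noise on M′, and keeps that encoder when W is added. Its answer is then at least N² times too large.

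### 5.1 High Level Intuition for Theory

If location is endogenous, each room displays something at every step, whether or not the agent is there. The logbook can be read after visiting either room, which forces the two rooms never to flash together. Hence

$$\mathbf 1[\text{both rooms quiet}]=\mathbf 1[\text{room 1 quiet}]-\mathbf 1[\text{room 2 flashes}].$$

The agent cannot check the left side on two consecutive steps, because reading the logbook takes a step. But it can check either term on the right at every step. So the transition table determines the probability that both rooms stay quiet for a long time, as an alternating sum over routes.

We chose the table so that this sum is a product of the matrices G_σ. Independent noise exists exactly when these implied probabilities are nonnegative.

### 5.2 Exogeneity Is a Question about Matrix Products

Call a countable set V ⊂ [−1, 1]^m *stable* if it contains 0 and all vectors ±G_σ[i], and uG_σ ∈ conv(V) for all u ∈ V and σ ∈ Σ.

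**Proposition 5.4.** If a stable set V exists, then loc is endogenous, with noise of mixing time at most 4. The noise is finite if V is.

**Proposition 5.5.** If loc is (n+1)-consistent, then every product G_{σ₁} ⋯ G_{σ_n} has entries in [−1, 1].

If all products have entries in [−1, 1], then their rows, the negatives of their rows, and 0 form a stable set. Therefore **loc is endogenous if and only if all products have entries in [−1, 1].**

### 5.3 From Matrix Products to the Minimal State

**Proposition 5.6.** Every 3-consistent encoder either equals loc or has at least 2N + 1 values.

**Proposition 5.7.** There is a fixed alphabet Σ for which the following holds. From a Turing machine one can compute 9 × 9 matrices G_σ, meeting the requirements of Section 4, such that:

- if the machine does not accept, a stable set exists;
- if it rejects, a finite stable set exists;
- if it accepts, some product has an entry larger than 1.

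Inverse models do not see the difference between these cases.

**Proposition 5.8.** Consider any environment of Section 4 under the uniform policy. For every horizon, loc is a minimum-range minimizer of the population AC-State loss, and its forward loss is zero.

All proofs are in the appendix.

## 6 Conclusion

The determinism assumption behind AC-State cannot simply be removed while keeping the same target. With hidden noise, the minimal control-endogenous state can be reached in the limit, but no algorithm can always recognize when it has arrived. With decodable noise, its size depends on which independent distractors are present.

**Limitations and Future Work:** Our results concern exact factorization. The violation in Proposition 5.5 can be exponentially small in the horizon, and location still suffices for rewards that depend only on location. Guarantees for approximate, finite-horizon or reward-specific targets are therefore not excluded.

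Whether κ(M) = 1 is decidable, since it holds exactly when actions have no effect. We do not know whether κ(M) ≤ 2 is decidable.

## A Detailed Theory for the Two-Room Environment

### A.1 Finite Horizons and the Main Theorems

**Lemma A.1.** H-consistency is decidable and implies (H−1)-consistency. An encoder is endogenous if and only if it is H-consistent for all H.

*Proof.* Condition (i) is a finite check and determines T. Condition (ii) is then a rational linear feasibility problem in the law of (Φ₁, …, Φ_H). Summing (1) over x_H gives (1) for H − 1.

Suppose f is endogenous. Given x₀, …, x_t, the state s_{t+1} = f(x_{t+1}) has law T(· | f(x_t), a_t). Every observation is reachable, so (i) holds. For (ii), draw Φ_t(s) ∼ q(· | s, e_t) for all t and s, independently given the noise, and realize x_t as Φ_t(s_t).

Conversely, suppose f is H-consistent for all H. The laws of infinite sequences (Φ_t) form a compact set. Those satisfying (1) at horizon H form nested, nonempty closed subsets, so one law satisfies (1) for every H. Add a fixed map Φ₀ with f(Φ₀(s)) = s and Φ₀(f(x₀)) = x₀. Then e_t = (Φ₀, …, Φ_t) is a Markov chain on a countable set, and emitting Φ_t(s_t) satisfies Definition 3.1. ∎

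*Proof of Theorem 5.1.* Apply Section 4 to the matrices of Proposition 5.7. Since Σ and m are fixed, |X| ≤ CN. Parts (a) and (b) follow from Propositions 5.4 and 5.6. If the machine accepts, Proposition 5.5 and Lemma A.1 show that loc is not endogenous. Proposition 5.6 then gives (c). ∎

*Proof of Theorem 5.2.* There are finitely many encoders, and the identity is always consistent. By Lemma A.1 we can test each one, and each non-endogenous encoder fails for all large H. This proves the first part.

If the second part failed for some B, we could decide acceptance by taking N = 2 in Theorem 5.1 and testing loc for B(M)-consistency. ∎

### A.2 Constructing the Noise: Proposition 5.4

We define a process that does not involve the actions and carries a vector u_t ∈ V. Step 0 is a blackout, with u₀ = 0 and a uniform tag τ₀.

At step t ≥ 1, draw independently and uniformly a letter σ_t, a tag τ_t and a *mode* in {0} ∪ ({1, 2} × [m]). Independently of these, declare a blackout with probability τ_{t−1}/(N+1). Then proceed as follows.

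- In a blackout, both rooms show ⊥ and u_t = 0.
- Otherwise, in mode 0, both rooms are quiet. Draw u_t from a fixed finitely supported distribution on V with mean u_{t−1}G_{σ_t}. One exists by stability.
- Otherwise, in mode (j, i), draw b = ±1 with mean (u_{t−1})_i. Room j shows the flash (i, b), the other room is quiet, and u_t = −b G_{σ_t}[i].

Outside blackouts, both rooms also show σ_t and τ_t. The *record* of step t is ⊥, (σ_t, 0) or (σ_t, j) in the three cases. At time t the logbook shows the record of step t − 1.

Let e_t consist of all variables of step t and the record of step t − 1 (taken to be ⊥ when t = 0). This is a Markov chain, finite if V is. The observation is a function of the location and e_t.

Fix an action sequence. Let 𝒢_t be generated by x_t and all variables of the steps before t. It determines x₀, …, x_t.

**Claim.** Given 𝒢_t, the variables τ_t/(N+1) and u_t are independent, with means θ(x_t) and v(x_t).

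There are four cases.

1. If x_t is a flash, both variables are determined and take the stated values.

2. If x_t is a blackout in a room, then u_t = 0 and τ_t is uniform.

3. If x_t is quiet in room j with letter σ, the tag is known. The mode is uniform on {0} ∪ ({3−j} × [m]), so
$$\mathbb E[u_t\mid\mathcal G_t]=\frac1{m+1}\Big(u_{t-1}G_\sigma-\sum_i (u_{t-1})_i\,G_\sigma[i]\Big)=0.$$

4. If x_t is a logbook entry, it is a function of earlier steps. So τ_t is uniform and independent of u_t. Given also the blackout indicator, the mode and σ_t, the mean of u_t has the form yG_{σ_t}, where y does not depend on σ_t. This averages to zero because ∑_σ G_σ = 0.

This proves the claim.

Given all variables through step t, either room at time t + 1 follows the rule of Section 4, with τ_t/(N+1) and u_t in place of θ and v. The rule is affine in each of these separately. By the claim, averaging given 𝒢_t yields exactly P(· | x_t, a_t).

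If the agent instead moves to the logbook, it was in a room at time t. The conditional law of the record in cases 1–3 is the one prescribed in Section 4. Thus the process has the law of M.

For mixing, run two copies of the chain from arbitrary states with the same fresh randomness. From step 2 on, their blackout indicators agree and are independent fair coins. One step after a common blackout, the copies coincide. So they differ at time 4 with probability at most 1/4. ∎

### A.3 Ruling Out All Noise Processes: Proposition 5.5

Let Φ₁, …, Φ_{n+1} witness consistency. Location dynamics are deterministic. So (1) says that along every feasible route s₁, …, s_{n+1}, the sequence (Φ_t(s_t)) has the law of the observations of M on that route.

**The rooms cannot flash together.** Fix t ≤ n. Consider a route that visits room j at time t and the logbook at time t + 1. It shows that Φ_{t+1}(L) is almost surely a possible successor of Φ_t(j). This holds for both j = 1 and j = 2.

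If Φ_t(2) is a flash with letter σ, then Φ_{t+1}(L) = (L, σ, 2). The only observations in room 1 that can precede this entry are quiet steps with letter σ. Hence, almost surely,

$$\Delta_t(\sigma):=\mathbf 1[\Phi_t(1)\text{ is quiet with letter }\sigma]-\mathbf 1[\Phi_t(2)\text{ is a flash with letter }\sigma]\ \ge 0.$$

Write F_t(σ, i, b) for the indicator that Φ_t(1) is a flash with letter σ, coordinate i and sign b, with any tag. For any i, k and b,

$$Z:=F_1(\sigma_1,i,-1)\cdot\prod_{t=2}^n\Delta_t(\sigma_t)\cdot F_{n+1}(\sigma_1,k,b)\ \ge 0.$$

**The table determines 𝔼Z.** Expand the product. Each term is, up to sign, the indicator of a sequence of events along a single route through the rooms. None of these events constrains a tag.

For the first t events of such a sequence, let w be their joint probability. Let y be the expectation of v(x_t) times their indicator. Initially (w, y) = (1, 0).

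For t ≥ 1, the current tag is uniform given these events and v(x_t), so the next step avoids a blackout with probability 1/2. The same probability applies at t = 0. Put λ = 1/(2|Σ|(2m+1)). By (2), appending an event in either room acts linearly on (w, y):

$$
\begin{aligned}
\text{quiet with letter }\sigma:&\quad (w,y)\mapsto\lambda\,\big((m+1)w,\ 0\big),\\
\text{flash }(\sigma,i,b):&\quad (w,y)\mapsto\tfrac\lambda2\,(w+by_i)\,\big(1,\ -bG_\sigma[i]\big).
\end{aligned}
$$

Summing the second map over i and b gives λ(mw, −yG_σ). Subtracting this from the first map, we see that Δ_t(σ) acts as

$$(w,y)\mapsto\lambda\,(w,\ yG_\sigma).$$

The first factor of Z produces (λ/2)(1, G_{σ₁}[i]). Therefore

$$0\le\mathbb EZ=\frac{\lambda^{n+1}}4\Big(1+b\,(G_{\sigma_1}\cdots G_{\sigma_n})_{ik}\Big).$$

Taking both signs b proves the proposition. ∎

### A.4 Ruling Out Other Small Encoders: Proposition 5.6

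Let f be 3-consistent. Summing (1) over x₁ and x₂ gives, for every action sequence,

$$\Pr[x_3=x]=\Pr[f(x_3)=f(x)]\cdot\Pr[\Phi_3(f(x))=x].$$

The last factor does not depend on the actions. It is positive, because every x can occur at time 3. So if f(x) = f(x′), any actions that can produce x at time 3 can also produce x′. The actions determine the location, hence loc(x) = loc(x′). Thus every class of f lies within one location.

Suppose f is not constant on room j. Then some class in that room avoids (j, ⊥). From a quiet observation with tag τ, action j enters this class with probability c(1 − τ/(N+1)), where c > 0 does not depend on τ. By condition (i), quiet observations with different tags lie in different classes. So each room has at least N classes, and the logbook has at least one more.

Suppose instead that f is constant on each room. Under action L, the observation (1, ⊥) leads surely to (L, ⊥). By condition (i), every observation in room 1 leads surely to the class of (L, ⊥). Every logbook entry can follow some observation in room 1, so f = loc. ∎

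### A.5 Inverse Models: Proposition 5.8

We claim that the law of x_{t+k}, given x_t and the intervening actions, depends on those actions only through the final location. For k = 1 this holds by construction.

After any transition, θ has mean 1/2 and (1 − θ)v has mean 0, since ∑_σ G_σ = 0. So for k ≥ 2, the observation in a given room at time t + k has a fixed law. A logbook entry at that time is ⊥ with probability θ(x_t) if k = 2, and with probability 1/2 if k > 2. Otherwise it has a uniform letter, and r = 0, 1, 2 has probabilities proportional to 1, m, m, whichever room came before. This proves the claim.

By Bayes' rule, the law of a_t given x_t, x_{t+k} and k depends only on the two locations and k. Hence loc minimizes the loss.

From (1, ⊥), the three possible successors (1, ⊥), (2, ⊥) and (L, ⊥) reveal three different actions. So every minimizer has at least three values. The forward loss of loc vanishes because its dynamics are deterministic. ∎

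## B Encoding a Computation: Proposition 5.7

### B.1 An Arithmetic Machine

By Minsky (1967), there is a fixed counter machine, with increment and decrement-or-branch-on-zero instructions, that is universal in the following sense. From any Turing machine one can compute an initial configuration on which the counter machine has the same outcome.

Number its control states 2, …, ℓ − 1, and assign distinct primes π_j to its counters. Encode control state q and counter values c_j as n = q + ℓ∏π_j^{c_j}. Put p = ℓ∏π_j.

Write n = pd + r with 0 ≤ r < p. The residue r determines q and which counters vanish. The next configuration is q′ + ϱ(n − q), where q′ and ϱ ∈ {1, π_j, 1/π_j} depend only on r. It therefore equals a_r d + b_r for fixed integers a_r and b_r. Send accepting configurations to 0 and rejecting ones to 1, and stop there. Set a_r = b_r = 0 for unused residues.

The resulting orbit n₀, n₁, … ends at 0 if the Turing machine accepts, ends at 1 if it rejects, and is otherwise infinite. Every nonfinal term has residue in {2, …, p − 1}.

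### B.2 A Linear System

Use registers (ξ, c, d), starting at (0, n₀, 0), and the alphabet Γ = {∗, 2, …, p − 1}. The letters act by

$$
*:\ (\xi,c,d)\mapsto(\Lambda\xi,\ c-p,\ d+1),\qquad r:\ (\xi,c,d)\mapsto\big(\Lambda\xi+(c-r)^2,\ a_rd+b_r,\ 0\big).
$$

These updates are linear in (ξ, y), where y = (y₁, …, y₅) = (1, c, c², d, d²). Call their 6 × 6 matrices B_γ, write B_w for the product along a word w, and let α be the initial vector. Define the column vector β by

$$(\xi,y)\beta=2\xi+2y_3-y_1.$$

Choose an integer R ≥ 1 that bounds the ℓ₁ operator norms of the updates of y and of the functionals y₃ − 2ry₂ + r²y₁. Set Λ = 2R.

The register ξ is always a nonnegative integer. It equals zero exactly when every letter r so far was read with c = r. So the reachable triples with ξ = 0 are exactly (0, n_i − pk, k) for k ≥ 0. Since αB_wβ = 2ξ + 2c² − 1, **some word has αB_wβ < 0 if and only if the machine accepts.**

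Call a convex cone *safe* if it contains α, is invariant under every B_γ, and has β nonnegative on it. If the machine does not accept, the vectors αB_w generate a safe cone.

**Lemma B.1.** If the machine rejects, there is a finitely generated safe cone.

*Proof.* The cone 𝒟 = {(ξ, y) : ξ ≥ ‖y‖₁} is finitely generated, and β is nonnegative on it. It is invariant, because after any letter

$$\xi'\ge 2R\xi-R\|y\|_1\ge R\|y\|_1\ge\|y'\|_1.$$

Let U be the set of vectors g for which there is an integer J with the following two properties:

- gB_w lies in the interior of 𝒟 for all words of length J;
- gB_wβ > 0 for all shorter words.

The set U is open and is closed under positive scaling. For g ∈ U, the cone 𝒟 and the finitely many vectors gB_w with |w| < J generate an invariant cone that contains g and has β nonnegative on it.

Let Y be the closure of the set of nonnegative multiples of vectors (1, c, c², d, d²) with c and d real. The updates preserve Y. On Y, both y₃ and the functionals y₃ − 2ry₂ + r²y₁ are nonnegative. It follows that

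$$y\in Y,\quad \xi>0,\quad \xi\ge y_1\quad\Longrightarrow\quad(\xi,y)\in U.\tag{3}$$

Indeed, these conditions persist under every letter and imply (ξ, y)β ≥ ξ > 0. Each letter multiplies ξ by at least 2R and ‖y‖₁ by at most R, so all sufficiently long words lead into the interior of 𝒟.

Let g_i(k) be the vector of the triple (0, n_i − pk, k). There are finitely many indices i, and α = g₀(0). No n_i is divisible by p, so g_i(k)β > 0. We have g_i(k)B_∗ = g_i(k+1). By (3), each g_i(k)B_r either equals g_{i+1}(0) or lies in U.

It remains to cover all k with finitely many generators. The vector g_i(k) is a quadratic polynomial in k with leading coefficient ω = (0; 0, 0, p², 0, 1). The y-part of ω lies in Y, and

$$\omega B_*=\omega,\qquad\omega\beta=2p^2>0.$$

The vector ωB_r has ξ = p² and y₁ = 0, so it lies in U by (3).

Put δ_i(k) = g_i(k+1) − g_i(k). Then δ_i(k)/k → 2ω. Since U is open and closed under scaling, there is k₀ such that δ_i(k₀)β > 0 and δ_i(k₀)B_r ∈ U for all i and r. Moreover,

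$$g_i(k_0)B_*=g_i(k_0)+\delta_i(k_0),\qquad\delta_i(k_0)B_*=\delta_i(k_0)+2\omega.$$

Take as generators ω, all δ_i(k₀), and all g_i(k) with k ≤ k₀. For each of their images under a letter r that lies in U, add the generators of its invariant cone described above. The resulting cone is finitely generated and safe. ∎

### B.3 Passing to the Unit Cube

Choose a rational ε > 0 such that ε‖α‖₁ ≤ 1 and, for all u and γ,

$$\varepsilon\|uB_\gamma\|_1\le\|u\|_1,\qquad\varepsilon|u\beta|\le\|u\|_1.$$

On ℝ × ℝ⁶ × ℝ × ℝ, define

$$(s,u,o,z)\,G_\gamma=\big(0,\ \ \varepsilon(s\alpha+uB_\gamma),\ \ s+o,\ \ o-\varepsilon u\beta\big).$$

Let Σ = Γ × {+, −}, with matrices ±G_γ. They sum to zero, and their entries lie in [−1, 1].

For n ≥ 2, the top right entry of G_{γ₁} ⋯ G_{γ_n} is

$$1-\varepsilon^n\,\alpha B_{\gamma_2\cdots\gamma_{n-1}}\beta.$$

If the machine accepts, this exceeds 1 for some word.

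Otherwise let 𝒦 be a safe cone, and set

$$
\begin{aligned}
K_0&=\{(0,u,0,z):\|u\|_1\le1,\ |z|\le1\},\\
K_1&=\{(0,u,1,z):u\in\mathcal K,\ \|u\|_1\le1,\ |z|\le1\}.
\end{aligned}
$$

Each G_γ preserves K₀. It also preserves K₁, because 0 ≤ εuβ ≤ 1 there. The set K = K₀ ∪ K₁ ∪ (−K₁) lies in the unit cube, contains all rows of the matrices ±G_γ, and is invariant under them. So all products have entries in [−1, 1], and a stable set exists.

If the machine rejects, take 𝒦 from Lemma B.1. The three pieces of K are then polytopes. Their vertices, together with 0 and the rows of the matrices ±G_γ, form a finite stable set. ∎

## C Decodable Noise: Theorem 5.3

**The environments.** Let ν₀ and ν₁ be distributions with disjoint finite supports, and call the elements of their union *frames*. In the environment F(ν₀, ν₁), an observation is a pair of frames (y, y′). Action a ∈ {0, 1} leads to (y′, y″), where y″ ∼ ν_a. The initial observation is arbitrary.

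Let W(ρ) be the chain that holds the last two of a sequence of independent draws from ρ. Pairing frames gives an isomorphism

$$F(\nu_0,\nu_1)\times W(\rho)\cong F(\nu_0\otimes\rho,\ \nu_1\otimes\rho).\tag{4}$$

Identify a polynomial ∑c_k z^k, with nonnegative integer coefficients and c₀ > 0, with the distribution that has c_k atoms of weight proportional to 2^k. Multiplying polynomials corresponds to taking product distributions. Put

$$
\begin{aligned}
Q&=N-z+z^2,\\
Q_0&=(1+z)\,Q=N+(N-1)z+z^3,\\
Q_1&=(1+z+z^2)\,Q=N+(N-1)z+Nz^2+z^4.
\end{aligned}
$$

Let M′ = F(Q₀, Q₁) and W = W(1+z). There are 2N + 3N frames, so M′ has 25N² observations. The chain W has four states.

**With the distractor.** Applying (4) twice gives

$$M'\times W\ \cong\ F\big((1+z)Q_0,\ (1+z+z^2)Q_0\big)\ \cong\ F(1+z,\ 1+z+z^2)\times W(Q_0).$$

The first factor on the right has 25 observations, and the second is decodable noise. So κ_dec(M′ × W) ≤ 25.

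**Without the distractor.** Let f be endogenous for M′, with noise decoded by a surjection f_e : X → E and evolving by a kernel T_e. Then

$$P(x'\mid x,a)=T\big(f(x')\mid f(x),a\big)\;T_e\big(f_e(x')\mid f_e(x)\big)\;q\big(x'\mid f(x'),f_e(x')\big).$$

An observation of M′ is determined by its possible predecessors and its outgoing laws. The predecessors reveal its first frame, and the outgoing laws reveal its second. Two observations with the same values of f and f_e agree in both respects, so (f, f_e) is injective.

Every observation can occur at time 2, and s₂ is independent of e₂, whose law does not depend on the actions. So every pair (s, e) occurs. We may therefore identify X with S × E and P with T ⊗ T_e.

Group the elements of S, and those of E, by equality of their outgoing laws. Call the sets of groups S̄ and Ē. Two observations have the same outgoing laws exactly when their second frames agree. Hence frames correspond bijectively to S̄ × Ē.

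Fix an observation and take action a. The two coordinates of the new frame are independent, and the law ρ of the second coordinate does not depend on a. Thus ν_a = ν′_a ⊗ ρ for a = 0, 1.

Ratios of atoms within either factor are ratios of atoms of ν_a, so they are powers of 2. Rescale each factor so that its smallest atom has weight 1. This gives Q_a = Q′_a R, where all polynomials have nonnegative integer coefficients and R represents ρ.

Now R divides gcd(Q₀, Q₁) = Q over the rationals. The polynomial Q is irreducible, since its discriminant is 1 − 4N < 0, and it has coefficients of both signs. So R is constant. Since Q₀ is monic, R = 1, and ρ is a point mass.

Every frame has positive probability under ν₀ or ν₁, so Ē has one element. All rows of T_e are therefore equal. They have full support, because every e can occur at time 2. It follows that (s, e) and (s, e′) have the same possible predecessors and the same outgoing laws, which forces e = e′. Hence |E| = 1 and |S| = 25N². ∎
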